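# Online PAC-Bayes Learning Beyond Mixing: Increasing Runs Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online PAC-Bayesian bounds remain valid under arbitrary dependence, but arbitrary dependence can make learning impossible. We determine exactly which assumptions on the dependence allow distribution-free learning. Consider any family of processes that is closed under taking statistics of consecutive blocks. We prove that every bounded semialgebraic loss, including the classification error of any fixed ReLU architecture, can be learned and certified uniformly over this family if and only if the probability of $K$ consecutive increasing values tends to zero uniformly. Neither stationarity, nor mixing, nor a Markov property is required. One prior over data-dependent sequences works for all such families. The proof shows that any failure of this prior is accompanied by an exponential trend in a statistic of nearby observations which does not involve the predictor.

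## 1 Introduction

With independent data, a model described by finitely many polynomial inequalities can be learned at a rate which does not depend on the data distribution (Goldberg and Jerrum, 1995). With arbitrary data, even thresholds on the line cannot be learned (Littlestone, 1988). Most data streams lie between these extremes. They are usually studied under a sufficient condition, such as mixing (Yu, 1994), smoothness of the conditional laws (Haghtalab et al., 2021; Block et al., 2022) or reversibility (Aldous and Vazirani, 1995). PAC-Bayesian theory has largely followed the same route (Alquier and Wintenberger, 2012; Abélès et al., 2024; Banerjee and Alquier, 2026).

Haddouche and Guedj (2022) took another route. By letting priors depend on the past and measuring risk conditionally on the past, they obtained a bound valid for every process and every bounded loss, convex or not. The complexity term of such a bound may however grow linearly. As they point out, their analysis also does not show that the learner approaches the best predictor. This raises the question we study: *under which forms of dependence can priors built from the past deliver both a vanishing generalisation gap and vanishing regret?*

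**Our contributions.** We answer this question for semialgebraic losses, and for a larger class that we call tame. Cut the stream into consecutive blocks $B_1,B_2,\dots$ of equal length, apply a real statistic $f$, and consider
$$\mathbb P\big(f(B_1)<f(B_2)<\dots<f(B_K)\big).$$
Our main result (Theorem 2.4) states that if this probability vanishes as $K\to\infty$, uniformly over blocks and statistics, then every tame loss can be learned and certified. If it does not, thresholds on a block statistic already fail. Thus a model of dependence that allows learning one threshold allows learning every tame class, in every dimension.

The result rests on a criterion that applies to any family of processes, and even to a single deterministic sequence (Theorem 4.2). Together, the two theorems cover exchangeable data, strongly mixing data, smoothed adversaries, all stationary Gaussian processes, and noisy observations of a reversible chain with no bound on its mixing time. The same procedure serves in all these cases. Our results are statistical: the procedure is not computationally efficient, and the general rates are slow.

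**Outline.** Section 2 presents the framework and the main result. Section 3 gives the procedure and discusses earlier work. Section 4 states the general criterion, and Section 5 gathers examples. Appendix A recalls tame geometry, Appendix B discusses the assumption on the loss, and Appendix C contains the proofs.

## 2 An online PAC-Bayesian bound and its exact range

**Framework.** The data $z_1,z_2,\dots\in\mathbb R^p$ are adapted to a filtration $(\mathcal F_t)$. Predictors are points $h\in\mathbb R^d$, and the loss is $\ell:\mathbb R^d\times\mathbb R^p\to[0,1]$. Let $\mu_t$ be the conditional law of $z_t$ given $\mathcal F_{t-1}$. The conditional risk is $R_t(h)=\int\ell(h,z)\,\mu_t(dz)$.

A learner knows the horizon $m$ and chooses a distribution $Q_t$ on predictors from $z_1,\dots,z_{t-1}$. We study
$$\mathrm{Gap}_m=\sup_h\Big|\sum_{t=1}^m\big(R_t(h)-\ell(h,z_t)\big)\Big|,\qquad
\mathrm{Reg}_m=\sum_{t=1}^m\mathbb E_{h\sim Q_t}\ell(h,z_t)-\inf_h\sum_{t=1}^m\ell(h,z_t).$$
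In both quantities, $h$ is chosen after seeing all the data.

We call a set or function *tame* if it is definable in a fixed polynomially bounded o-minimal expansion of the real field. The reader may take this to mean *semialgebraic*. This already includes the zero-one, clipped hinge and clipped square losses of linear models, decision trees and ReLU networks of fixed size, with unbounded weights and inputs. Globally subanalytic functions give another such structure, which includes sigmoid networks with bounded weights and inputs.

Our prior is placed on rules that use the past to enclose a predictor.

**Definition 2.1 (Trackers).** A *tracker* $e$ assigns to each $t\le m$ a set $C_t^e\subseteq\mathbb R^d$ depending only on $z_1,\dots,z_{t-1}$, in such a way that the relation $h\in C_t^e$ is tame in $(h,z_1,\dots,z_{t-1})$. It *tracks* $h$ if $h\in C_t^e$ for every $t$. Given a prior $\pi$ on a finite set of trackers, put
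$$\kappa_m(h)=\min_{e\text{ tracks }h}\Big\{\log\frac1{\pi(e)}+\sum_{t=1}^m\ \sup_{g,g'\in C_t^e}\big|\ell(g,z_t)-\ell(g',z_t)\big|\Big\},\qquad \kappa_m^*=\sup_h\kappa_m(h),$$
with $\min\emptyset=\infty$.

The quantity $\kappa_m$ depends only on the observed sample. It plays the role of a divergence.

**Proposition 2.2.** *For any tame loss, any process, any filtration and any $\delta\in(0,1)$, with probability at least $1-\delta$, every posterior $Q$ on $\mathbb R^d$ satisfies*
$$\Big|\sum_{t=1}^m\mathbb E_{h\sim Q}\big[R_t(h)-\ell(h,z_t)\big]\Big|\le2\sqrt{m\Big(\mathbb E_{h\sim Q}\,\kappa_m(h)+\log\frac2\delta\Big)}.$$

This inequality is elementary. The difficulty is to find a prior that makes it informative. To say when this is possible, we formalise what it means to make an assumption on dependence alone.

**Definition 2.3 (Dependence models).** Given a shift $s\ge0$ and a length $L\ge1$, the *blocks* of a process are
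$$B_j=(z_{s+(j-1)L+1},\dots,z_{s+jL}),\qquad j\ge1.$$
A *recoding* is a process $(F(B_j,\omega))_{j\ge1}$, where $F$ is Borel with values in a Euclidean space and $\omega$ is a finite-valued seed independent of the data. A *dependence model* $\mathfrak P$ is a family of processes that is closed under recoding. Its *run coefficient* is
$$\tau(K)=\sup\big\{\mathbb P(x_1<x_2<\dots<x_K):\ (x_j)\in\mathfrak P\text{ real-valued}\big\}.$$

Every family of processes generates a model, consisting of all its recodings. Closure under recoding expresses that nothing is assumed about the marginals or the representation of the data. For the model generated by i.i.d. processes, $\tau(K)=1/K!$.

The *threshold loss* is $\ell(h,(x,y))=\mathbf 1\{y(h-x)\le0\}$, with $h,x,y\in\mathbb R$. Below, $\sup_{\mathfrak P}$ ranges over the members of $\mathfrak P$ with values in the data space of the loss, each with its natural filtration.

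**Theorem 2.4.** *For each tame loss $\ell$ and horizon $m$, there is a prior on a finite set of trackers, depending only on $\ell$ and $m$, such that the following statements are equivalent for every dependence model $\mathfrak P$.*

- *(a) $\tau(K)\to0$ as $K\to\infty$.*
- *(b) For every tame loss, $\sup_{\mathfrak P}\mathbb E\,\kappa_m^*=o(m)$.*
- *(c) For every tame loss, $\sup_{\mathfrak P}\mathbb E\,\mathrm{Gap}_m=o(m)$.*
- *(d) For every tame loss, some learner has $\sup_{\mathfrak P}\mathbb E\,\mathrm{Reg}_m\le o(m)$.*
- *(e) The conclusion of (c) or of (d) holds for the threshold loss.*

*For the threshold loss, the suprema in (c) and (d) are at least $m\,\tau(m)/2$, whatever the learner.*

*Finally, suppose that for some $c>0$ the longest strictly increasing subsequence of $x_1,\dots,x_n$ has expected length $O(n^{1-c})$, uniformly over real-valued members of $\mathfrak P$. Then (b), (c) and (d) hold with $O(m^{1-c'})$, where $c'>0$ depends only on $c$ and $\ell$.*

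**Analysis of the statement.** The rate depends on the process only through its run coefficient. Indeed, the processes whose recodings obey a prescribed bound on $\tau$ form a model. The prior does not need to know this bound. Since Proposition 2.2 holds unconditionally, a wrong assumption on the dependence can make the certificate large, but cannot make it invalid.

**Comparison with a divergence.** For a single posterior $Q$, the bound of Haddouche and Guedj (2022, Theorem 2.3) pays $\sum_t\mathrm{KL}(Q\|P_t)$, where the $P_t$ are predictable priors. A classical bound pays one divergence to a data-free prior, and cannot explain even the learnability of thresholds from i.i.d. data (Livni and Moran, 2020). Under (a), the complexity $\kappa_m$ is sublinear in expectation for all posteriors simultaneously, including a point mass at any trained predictor.

## 3 An online PAC-Bayesian procedure

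**Gibbs posteriors on trackers.** Choose a point $h_t^e\in C_t^e$ as a tame function of the past, with $h_t^e=0$ if the set is empty. For $\lambda>0$, let $Q_t^\lambda$ be the law of $h_t^e$ when $e$ is drawn with probability proportional to
$$\pi(e)\exp\Big(-\lambda\sum_{i<t}\ell(h_i^e,z_i)\Big).$$
Let $Q_t$ aggregate the $m$ learners with $\lambda\in\{1,1/2,\dots,1/m\}$ by exponential weights, using a uniform prior and the rate $\sqrt{8\log(m)/m}$.

**Proposition 3.1.** *For every data sequence and every $h$,*
$$\sum_{t=1}^m\mathbb E_{g\sim Q_t}\ell(g,z_t)\le\sum_{t=1}^m\ell(h,z_t)+4\sqrt{m\big(\kappa_m(h)+1+\log m\big)}.$$

With the prior of Theorem 2.4, this procedure therefore learns under every dependence model in which any procedure can learn thresholds.

### Links with previous approaches

**Conditions on the class.** Without restrictions on the process, the behaviour of $\mathrm{Gap}_m$ is governed by sequential dimensions (Rakhlin et al., 2015), which are infinite for thresholds. For a fixed stationary ergodic process, finite VC dimension gives uniform convergence to the stationary risk (Adams and Nobel, 2010), but with no rate common to all such processes. The model they generate has $\tau\equiv1$, as deterministic motion around a long cycle shows.

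**Conditions on the process.** The closest characterisations we know are those of Hanneke (2021) and Blanchard et al. (2026). The first concerns asymptotic consistency for all measurable targets, rather than uniform rates. The second concerns adversaries who choose each conditional law freely from a prescribed set, and characterises the sets that allow learning all VC classes. A constraint of that form cannot express distribution-free exchangeability or reversibility, under which any conditional law may occur. Voitovych et al. (2026) obtain guarantees for processes that can be simulated. Aldous and Vazirani (1995) bound mistakes along reversible chains under a monotonicity condition on the hypotheses.

**Links with covering arguments.** Aggregating predictable rules that imitate a class goes back to Ben-David et al. (2009). It underlies the stochastic sequential covers of Wu et al. (2022) and Wu and Szpankowski (2026). Trackers are a bracketing version of this idea, which lets them control conditional risks too. Our contribution is the construction of a small cover from a condition on real sequences alone.

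## 4 A criterion for arbitrary families of processes

A *zoom* in a real sequence is a subsequence of positive terms, each at most half the preceding one. The step sizes of a binary search form a zoom.

**Definition 4.1.** A family $\mathfrak F$ of $\mathbb R^p$-valued processes is *zoom-free* if the following holds for each length $L$ and each tame $\psi:\mathbb R^{pL}\to\mathbb R$. The longest zoom in $\psi(B_1),\dots,\psi(B_n)$ has expected length $o(n)$, uniformly over $\mathfrak F$ and over the shift.

No closure property is assumed here, and the rate may depend on $L$ and $\psi$. The definition involves no predictor, and has no supremum inside the expectation.

**Theorem 4.2.** *If $\mathfrak F$ is zoom-free, then for every tame loss the prior of Theorem 2.4 satisfies $\sup_{\mathfrak F}\mathbb E\,\kappa_m^*=o(m)$.*

**Why do one-dimensional statistics suffice?** The argument has three steps.

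First, we enclose each coordinate of $h$ between two guards extrapolated from past data. A guard is crossed often only if some tame function of the data and of a parameter has a long zoom.

Second, we remove the parameter, which may depend on the whole trajectory. As a function of one coordinate $s$, a tame function is piecewise comparable to $a|s-c|^\gamma$. If nearby observations have centres $c$ at very different distances from $s$, the larger distance is comparable to the distance between the two centres. If the distances are all comparable, the factor $|s-c|^\gamma$ cannot account for an exponential trend. In both cases the zoom survives without $s$. These two steps give Theorem 4.2.

Third, a dense monotone subsequence forces an empirical quantile to be monotone over consecutive blocks at some scale. This connects zooms to the run coefficient.

## 5 Examples

Write $\alpha(\cdot)$ and $\beta(\cdot)$ for the usual strong mixing and absolute regularity coefficients.

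**Proposition 5.1.** *The models generated by the following processes obey the stated bounds.*

1. *Exchangeable processes: $\tau(K)\le1/K!$.*
2. *Stationary processes with strong mixing coefficients at most $\alpha(\cdot)$: $\tau(2k+1)\le\big(2+16\sum_{i\le k}\alpha(i)\big)/k$.*
3. *Processes $z_t=F(V_t,\xi_t)$, where $V$ is any stationary reversible Markov chain on a standard Borel space, and $\xi$ is an independent stationary process with absolute regularity coefficients at most $\beta(\cdot)$: $\tau(rg)\le Ce^{-cr}+r\beta(g)$ for all integers $r,g\ge1$, with universal $C,c>0$.*

Theorem 2.4 thus applies as soon as $\alpha$ or $\beta$ tends to zero, however slowly. It also applies to mixtures of these processes. The third example describes a latent regime that may be arbitrarily slow, observed through correlated noise. The resulting process need not be mixing, reversible or Markov.

**Proposition 5.2.** *The following families are zoom-free.*

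1. *For fixed $\sigma>0$, all processes whose conditional laws have density at most $1/\sigma$ with respect to some probability measure that does not vary with time or with the past.*
2. *In the semialgebraic setting, all stationary Gaussian processes in $\mathbb R^p$, with arbitrary means and arbitrary, possibly degenerate, covariance functions.*

## 6 Conclusion

For tame losses, one condition on increasing runs decides whether a dependence model permits learning, and one prior succeeds whenever it holds. Two questions remain open. The first is to find sharp rates, since our passage from runs to subsequences is only logarithmic and the induction on $d$ compounds this loss. The second is to allow the unrestricted exponential function, for which the preparation theorem below is not available in this form.

## A Background

Tame sets are Borel, are closed under Boolean operations and projections, and admit tame choice functions (van den Dries, 1998). For fixed horizons, the counts in Appendix C are therefore measurable. We use two further facts.

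**Fact A.1 (Uniform finiteness; van den Dries, 1998, Chapter 3).** For a tame set $S\subseteq\mathbb R^n\times\mathbb R$, there are finitely many tame functions $r_i:\mathbb R^n\to\mathbb R$ such that, for every $x$, the boundary of $\{s:(x,s)\in S\}$ is contained in $\{r_i(x)\}_i$. For fixed $x$, membership thus depends on $s$ only through the signs of the numbers $s-r_i(x)$.

**Fact A.2 (Preparation; van den Dries and Speissegger, 2002).** For a tame function $g:\mathbb R^n\times\mathbb R\to\mathbb R$, there is a finite set of triples $(a,c,\gamma)$ with the following properties. The functions $a,c:\mathbb R^n\to\mathbb R$ and the power $u\mapsto u^\gamma$ on $(0,\infty)$ are tame. Whenever $g(x,s)>0$, some triple satisfies $s\ne c(x)$ and
$$\tfrac12\,g(x,s)\le a(x)\,|s-c(x)|^\gamma\le2\,g(x,s).$$

## B Discussion about Theorem 2.4

**Tameness cannot be replaced by finite VC dimension.** For $m\ge3$, take a finite $m^2$-regular graph of girth greater than $2m$ (Erdős and Sachs, 1963). Let the predictors be the vertex sets of paths with at most $m$ vertices, and let $\ell(h,z)=\mathbf 1\{z\notin h\}$.

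If three vertices lie on one predictor, the middle one lies on every predictor containing the other two. The VC dimension is therefore at most 2. This remains true for the disjoint union of these classes over $m$.

The stationary random walks on these graphs generate a model satisfying (a), by Proposition 5.1. With probability at least $1-1/m$, the walk does not backtrack before time $m$. Its trajectory is then a predictor $h$ with zero loss, while $R_t(h)\ge1-2/m^2$ for $2\le t\le m$. Hence $\mathbb E\,\mathrm{Gap}_m/m\to1$.

## C Proofs

### C.1 Proofs of Propositions 2.2 and 3.1

**Proposition 2.2.** Let $u_t^e(z)$ be the supremum of $\ell(\cdot,z)$ on $C_t^e$, or zero if this set is empty. This function is predictable and takes values in $[0,1]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta/2$, all trackers satisfy
$$\sum_t\Big(\int u_t^e\,d\mu_t-u_t^e(z_t)\Big)\le\sqrt{\frac m2\log\frac2{\delta\pi(e)}}.$$
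If $e$ tracks $h$, then $R_t(h)\le\int u_t^e\,d\mu_t$, and $u_t^e(z_t)-\ell(h,z_t)$ is at most the oscillation in Definition 2.1. Treating infima in the same way gives, with probability at least $1-\delta$ and for all $h$,
$$\Big|\sum_t\big(R_t(h)-\ell(h,z_t)\big)\Big|\le\kappa_m(h)+\sqrt{\frac m2\Big(\kappa_m(h)+\log\frac2\delta\Big)}.$$
The left side is also at most $m$. Since $\min(m,\kappa)\le\sqrt{m\kappa}$, the claim follows for point masses. Jensen's inequality extends it to every $Q$. ∎

**Proposition 3.1.** Write $\kappa=\kappa_m(h)$. We may assume $\kappa\le m$. The standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 2) shows that $Q^\lambda$ has regret at most $\lambda^{-1}\log(1/\pi(e))+\lambda m/8$ against the sequence $(h_t^e)$.

For $\lambda=1/j$, its regret against $h$ is therefore at most $j\kappa+m/(8j)$. With $j=\lceil\sqrt{m/(\kappa+1)}\rceil$, this is at most $3\sqrt{m(\kappa+1)}$. Aggregating over $j$ adds at most $\sqrt{m\log(m)/2}$. ∎

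### C.2 Proof of Theorem 4.2

#### C.2.1 Negligible counts

Fix a zoom-free family $\mathfrak F$. A *list* of width $b$ is an element of $(\mathbb R^k)^b$, and its entries are *items*. A *stream* is a sequence of lists $A_j=F(B_j)$, specified by a block length $L$ and a tame map $F$. A *count* $X$ is a nonnegative function of finite sequences of lists of a common width.

We call $X$ *negligible* if, for every stream,
$$\sup_{\mathfrak F,\ \text{shift}}\mathbb E\,X(A_1,\dots,A_n)=o(n).$$
We call it *polynomially negligible* if this supremum is at most $Cb^Cn^{1-c}$, with $C,c>0$ independent of the stream.

Given $1\le W\le n$, divide the lists into $n'=\lfloor n/W\rfloor$ consecutive *groups* of $W$ lists, leaving a remainder of fewer than $W$. Let $A_j^*$ be the list of all $(bW)^3$ triples of items from group $j$.

**Lemma C.1.** *Suppose that for a constant $C$, all sequences of lists and all $W\le n$,*
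$$X(A_1,\dots,A_n)\le C\Big[\log n+W+W\,Y(A_1^*,\dots,A_{n'}^*)+\sum_{j\le n'}Y'(\text{group }j)\Big].\tag{1}$$
*If $Y$ and $Y'$ are negligible, so is $X$. The same holds for polynomial negligibility.*

*Proof.* For fixed $W$, the sequence $(A_j^*)$ is a stream with block length $LW$. Each group is the beginning of the original stream with another shift. Take expectations and suprema in (1), and divide by $n$. As $n\to\infty$, the first three terms vanish. The last term then vanishes as $W\to\infty$.

In the polynomial case, the resulting bound is of order
$$\frac{\log n+W}n+(bW)^{3C}(n')^{-c}+b^CW^{-c}.$$
Take $W=\lceil n^\eta\rceil$ with $\eta>0$ small enough. ∎

#### C.2.2 Removing parameters from a zoom

Let $G$ be a finite set of tame functions on $\mathbb R^k\times\mathbb R^d$. Define $Z_G(A_1,\dots,A_n)$ as the largest $r$ for which there are a parameter $h\in\mathbb R^d$, times $t_1<\dots<t_r$, items $w_i\in A_{t_i}$ and functions $g_i\in G$ with
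$$v_i:=g_i(w_i,h)>0,\qquad v_{i+1}\le v_i/2.$$

**Lemma C.2.** *Every count $Z_G$ is negligible.*

Replacing an unknown centre by differences of terms is an idea also found in semialgebraic Ramsey theory (Bukh and Matoušek, 2014). Here the terms must in addition be close in time, and the zoom must remain dense.

*Proof.* We use induction on $d$. For $d=0$, split a zoom according to the function used and the position of the item in its list. Each of the $b|G|$ parts is a zoom of a fixed tame block statistic, so Definition 4.1 applies.

For $d\ge1$, write $h=(h',s)$. Apply Fact A.2 to all members of $G$, with $x=(w,h')$. Let $J$ be the number of exponents obtained, set $M=2^{1+\max|\gamma|}$, and choose an integer $\nu$ with $2^\nu\ge2M^2$. We use the following observation twice:

> If positive numbers are termwise within a factor $M$ of a zoom, then keeping every $\nu$-th one gives a zoom.

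Fix a zoom $v_1,\dots,v_r$ with parameter $h$. For each term, choose a triple from Fact A.2, with values $a_i,c_i$ and exponent $\gamma_i$. Put $D_i=|s-c_i|>0$. Then $a_iD_i^{\gamma_i}$ is within a factor 2 of $v_i$. Call a group *uneven* if it contains two terms $i,i'$ with $D_i\ge2D_{i'}$.

*Uneven groups.* Choose one such pair in each uneven group. The triangle inequality gives
$$D_i/2\le|c_i-c_{i'}|\le3D_i/2.$$
Hence $a_i|c_i-c_{i'}|^{\gamma_i}$ is within a factor $M$ of $v_i$. This number is a value of one of the finitely many tame functions
$$a(w,h')\,|c(w,h')-\tilde c(\tilde w,h')|^\gamma,$$
which we set to zero when the centres coincide. Let $G_1$ be the set of these functions, viewed as functions of a triple of items and of $h'\in\mathbb R^{d-1}$. By the observation, there are at most $\nu Z_{G_1}(A_1^*,\dots,A_{n'}^*)$ uneven groups. Each contains at most $W$ terms.

*Other groups.* In such a group, all the $D_i$ are within a factor 2 of a single number $D$. For the terms with a given exponent $\gamma$, the numbers $a_iD^\gamma$ are within a factor $M$ of $v_i$. The common factor $D^\gamma$ does not affect ratios, so every $\nu$-th of these $a_i$ forms a zoom. The group thus contains at most $J\nu Z_{G_2}(\text{group})$ terms, where $G_2$ is the set of functions $a$.

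Including the remainder, we obtain
$$Z_G(A_1,\dots,A_n)\le W+\nu W Z_{G_1}(A_1^*,\dots,A_{n'}^*)+J\nu\sum_{j\le n'}Z_{G_2}(\text{group }j).$$
Both $G_1$ and $G_2$ have $d-1$ parameters. Lemma C.1 completes the induction. ∎

#### C.2.3 Enclosing one coordinate

Fix tame functions $r_1,\dots,r_N$ on $\mathbb R^k\times\mathbb R^{d-1}$. The *roots* of a list $A$ are the $Nb$ functions $r_i(w,\cdot)$ with $w\in A$. A root is named by $i$ and the position of $w$, independently of the data.

We maintain a left *anchor* and a left *guard*, both functions on $\mathbb R^{d-1}$. Initially there is no anchor and the guard is $-\infty$. At time $t$, two operations are available for each root $\rho$ of $A_t$:

- *Restart at $\rho$:* set both the anchor and the guard to $\rho$.
- *Extend at $\rho$:* keep the anchor $a$ and set the guard to $2\rho-a$. Do nothing if there is no anchor.

We maintain a right anchor and guard by the same operations, with initial guard $+\infty$. A third operation *locks* onto a root, replacing any earlier lock. All operations take effect from time $t+1$.

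A *script* specifies a set of *marked* times and, at each of them, at most one left operation, one right operation and one lock. There are at most $(2Nb+1)^3$ choices at a marked time.

The script defines sets $E_t\subseteq\mathbb R^{d-1}\times\mathbb R$ that depend only on $A_1,\dots,A_{t-1}$. Before any lock, $E_t$ is the region strictly between the graphs of the guards. After a lock onto $\rho$, it is the graph of $\rho$.

For $h=(h',s)$, we define the *script of $h$* as follows, evaluating all functions at $h'$.

- If $A_t$ has a root strictly between the left guard and $s$, let $\rho$ be the largest such root. Extend at $\rho$ if there is an anchor $a$ and $2\rho-a<s$. Otherwise, restart at $\rho$.
- Proceed symmetrically on the right.
- At the first time when a root equals $s$, lock onto it.

Only times with an operation are marked. By construction, $h\in E_t$ for all $t$. At an unmarked time before the lock, no root of $A_t$ lies strictly between the guards at $h'$.

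Let $T(A_1,\dots,A_n)$ be the largest number of marked times in the script of any $h$.

**Lemma C.3.** *The count $T$ is negligible.*

*Proof.* Let $G$ consist of the functions $|s-r_i(w,h')|$, and let $G'$ consist of their reciprocals, with $1/0:=0$. Consider the left operations in the script of $h$.

A restart at $\rho$ with previous anchor $a$ has $2\rho-a\ge s$, and so
$$0<s-\rho\le(s-a)/2.$$
The distances from $s$ to successive anchors thus form a zoom. At most $Z_G(A_1^*,\dots,A_{n'}^*)$ groups contain a left restart, where $G$ acts on the first item of a triple.

In a group without a left restart, all left operations share an anchor $a$. Successive roots $\rho,\tilde\rho$ used in this group satisfy $\tilde\rho>2\rho-a$, and so
$$\tilde\rho-a>2(\rho-a)>0.$$
Their reciprocal distances to $a$ form a zoom for $G'$ with parameter $(h',a)$. There are at most $Z_{G'}(\text{group})$ such operations.

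The right side is symmetric, and there is at most one lock. Therefore
$$T\le1+2\Big[W+WZ_G(A_1^*,\dots,A_{n'}^*)+\sum_{j\le n'}Z_{G'}(\text{group }j)\Big].$$
Apply Lemmas C.2 and C.1. ∎

#### C.2.4 Construction of the prior

Let $\mathcal S$ be a finite collection of tame subsets of $\mathbb R^k\times\mathbb R^d$, with fibres $S_w=\{h:(w,h)\in S\}$. A list $A$ *cuts* a set $C$ if, for some $w\in A$ and $S\in\mathcal S$, the set $C$ meets both $S_w$ and its complement. Trackers for sequences of lists are defined as in Definition 2.1.

**Lemma C.4.** *For every $b$ and $n$, there is a prior $\pi$ on a finite set of trackers, depending only on $(\mathcal S,b,n)$, such that the following count is negligible:*
$$X_{\mathcal S}(A_1,\dots,A_n)=\sup_h\ \min_{e\text{ tracks }h}\Big\{\log\frac1{\pi(e)}+\#\{t:A_t\text{ cuts }C_t^e\}\Big\}.$$

*Proof.* We use induction on $d$, following the projection scheme of cylindrical decomposition (Collins, 1975). For $d=0$, one tracker gives $X_{\mathcal S}=0$.

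*Projection.* For $d\ge1$, take functions $r_1,\dots,r_N$ from Fact A.1 that serve all $S\in\mathcal S$. Let $\mathcal S'$ consist of the following tame conditions on a triple $(w_1,w_2,w_3)$ and a point $h'\in\mathbb R^{d-1}$.

1. For each $i,j,l$, each of the two strict inequalities between $2r_i(w_1,h')-r_j(w_2,h')$ and $r_l(w_3,h')$.
2. For each $S\in\mathcal S$ and $\sigma\in\{-1,0,1\}^N$, the existence of $s$ such that $(h',s)\in S_{w_1}$ and $\operatorname{sign}(s-r_i(w_1,h'))=\sigma_i$ for all $i$.

Taking $w_1=w_2$ and $i=j$ shows that the first type includes comparisons between two roots.

*The prior.* Draw $W$ uniformly from $\{1,\dots,n\}$. Draw a tracker $(C'_j)_{j\le n'}$ for the lists $A_j^*$ from the prior given by induction for $\mathcal S'$.

For each group, independently draw a script of length $W$. To do so, choose the number of marks uniformly in $\{0,\dots,W\}$, then their positions uniformly, and then their operations uniformly. Run each script from the initial state at the start of its group. For $t$ in group $j$, set
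$$C_t=(C'_j\times\mathbb R)\cap E_t.$$
On the remainder, set $C_t=\mathbb R^d$. These sets depend tamely on the earlier lists only.

*Cuts.* Fix $h=(h',s)$ and $W$. Choose an optimal tracker for $h'$ and, in each group, the script of $h$. The resulting tracker tracks $h$. Suppose that $A_j^*$ does not cut $C'_j$, and let $t$ be an unmarked time in group $j$. We claim that $A_t$ does not cut $C_t$.

Take $(\tilde h',\tilde s)\in C_t$. The conditions of the first type show that each root of $A_t$ compares with the finite guards, and with the locked root if there is one, in the same way at $h'$ and at $\tilde h'$.

Before the lock, each root of $A_t$ lies weakly below the left guard or weakly above the right guard. After the lock, $s$ and $\tilde s$ are the values of the locked root. In both cases,
$$\operatorname{sign}\big(\tilde s-r_i(w,\tilde h')\big)=\operatorname{sign}\big(s-r_i(w,h')\big)\qquad\text{for all }i\text{ and all }w\in A_t.$$
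The conditions of the second type and Fact A.1 then show that $(\tilde h',\tilde s)$ and $h$ belong to the same sets $S_w$. This proves the claim.

*Cost.* A script with $r$ marks has negative log-probability at most
$$\log(W+1)+\log\binom Wr+3r\log(2Nb+1).$$
We have $\log\binom Wr\le2\sqrt{rW}$ and $r\le\sqrt{rW}$. This cost, together with the $r$ possible cuts at marked times, is therefore at most
$$Y'(\text{group}):=C\,b\sqrt{W\big(T(\text{group})+1\big)},$$
where $C$ depends only on $N$. The count $Y'$ is negligible by Lemma C.3 and Jensen's inequality.

The choice of $W$ costs $\log n$. The remainder, and each group in which $C'_j$ is cut, contribute at most $W$ cuts. Hence
$$X_{\mathcal S}\le\log n+W+W X_{\mathcal S'}(A_1^*,\dots,A_{n'}^*)+\sum_{j\le n'}Y'(\text{group }j).$$
Lemma C.1 completes the induction. ∎

#### C.2.5 End of the proof

Apply Lemma C.4 to the single set $S=\{((z,u),h):\ell(h,z)>u\}$. For an integer $q\ge1$, use the stream of width $q$ given by
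$$A_t=\big((z_t,i/q)\big)_{0\le i<q}.$$
If $A_t$ does not cut a set, the oscillation of $\ell(\cdot,z_t)$ on that set is at most $1/q$.

Define the final prior by drawing $q$ uniformly from $\{1,\dots,m\}$, and then a tracker from the prior of Lemma C.4 with $b=q$ and $n=m$. This prior depends only on $\ell$ and $m$. For every $q\le m$,
$$\kappa_m^*\le\log m+X_{\mathcal S}(A_1,\dots,A_m)+m/q.\tag{2}$$
Take expectations and suprema, divide by $m$, and let first $m$ and then $q$ tend to infinity. ∎

### C.3 Proof of Theorem 2.4

Write $\mathrm{LIS}$ for the length of the longest strictly increasing subsequence. The next lemma uses a random choice of scale, a device familiar from selective prediction (Drucker, 2013).

**Lemma C.5.** *For all integers $K\ge2$ and $S\ge1$, every real-valued member of a dependence model satisfies*
$$\mathbb E\,\mathrm{LIS}(x_1,\dots,x_n)\le n\Big(\tau(K)+\frac{2K}{\sqrt S}\Big)+K^S.$$

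*Proof.* By subadditivity of $\mathrm{LIS}$ and closure under shifts, it suffices to prove the bound without its last term for $n=K^S$.

Fix a realisation. Let $I$ index a longest increasing subsequence, and put
$$y_t=\max\{x_i:i\in I,\ i\le t\},\qquad\max\emptyset=-\infty.$$
For an integer interval $B=(a,b]$, define
$$p^-(B)=\frac{\#\{t\in B:x_t\le y_a\}}{|B|},\qquad p^+(B)=\frac{\#\{t\in B:x_t\le y_b\}}{|B|}.$$
Every $i\in I\cap B$ has $y_a<x_i\le y_b$, so
$$p^+(B)-p^-(B)\ge|I\cap B|/|B|.\tag{3}$$
For $u\in(0,1]$, let $f_u(B)$ be the $\lceil u|B|\rceil$-th smallest value in $B$. This statistic does not depend on $I$. If $p^-(B)<u\le p^+(B)$, then $f_u(B)\in(y_a,y_b]$.

Split $(0,n]$ recursively into $K$ equal intervals, down to depth $S$. Consider an interval $B$ with children $B_1,\dots,B_K$. The ranges $(y_a,y_b]$ of the children are disjoint and in increasing order. The set of $u$ for which $f_u(B_1)<\dots<f_u(B_K)$ therefore has measure at least $\min_kp^+(B_k)-\max_kp^-(B_k)$. This is at least
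$$p^+(B)-p^-(B)-\sum_{k=1}^K\Big(|p^+(B_k)-p^+(B)|+|p^-(B_k)-p^-(B)|\Big).\tag{4}$$

Since $y$ is nondecreasing, both $p^-$ and $1-p^+$ are $[0,1]$-valued submartingales along a uniformly random branch of the tree. Any such submartingale $(U_j)$ satisfies
$$\sum_{j<S}\mathbb E(U_{j+1}-U_j)^2\le\sum_{j<S}\mathbb E(U_{j+1}^2-U_j^2)\le1.$$
Its mean absolute increment at a uniformly random depth is thus at most $S^{-1/2}$.

Average (4) over a uniform depth in $\{0,\dots,S-1\}$ and a uniform interval at that depth. By (3), the result is at least $|I|/n-2K/\sqrt S$.

Finally, take the expectation over the data. For fixed $B$ and $u$, the event $f_u(B_1)<\dots<f_u(B_K)$ is an increasing run of a recoding. Its probability is at most $\tau(K)$. ∎

**(a) implies (b).** In Lemma C.5, divide by $n$ and let $n$, then $S$, then $K$ tend to infinity. This gives $\mathbb E\,\mathrm{LIS}=o(n)$ uniformly over the model. A zoom of $\psi(B_j)$ is an increasing subsequence of the recoding $-\psi(B_j)$. The $\mathbb R^p$-valued members of the model are therefore zoom-free, and Theorem 4.2 applies.

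**(b) implies (c) and (d).** Apply Proposition 2.2 with $\delta=1/m$, Proposition 3.1, and Jensen's inequality. Each of (c) and (d) implies (e).

**The lower bounds, and (e) implies (a).** Fix $\varepsilon>0$. Take a real-valued member of $\mathfrak P$ that nearly attains $\tau(m)$, and round it to a sufficiently large and fine finite grid. This gives a member $(u_t)$ with values in some $\{1,\dots,N\}$ and
$$\mathbb P(u_1<\dots<u_m)\ge\tau(m)-\varepsilon.$$
Draw independent uniform signs $\omega_1,\dots,\omega_N$, and set
$$x_t=\sum_{i<u_t}\omega_i2^{-i},\qquad y_t=\omega_{u_t},\qquad h_\omega=\sum_{i\le N}\omega_i2^{-i}.$$
The process $(x_t,y_t)$ is a recoding. The predictor $h_\omega$ has zero threshold loss, because $h_\omega-x_t$ has the sign of $\omega_{u_t}$.

Call $t$ a record if $u_t>u_i$ for all $i<t$. Condition on the sequence $(u_i)$. At a record $t$, the past data and $x_t$ involve only the signs $\omega_i$ with $i<u_t$. Thus $y_t$ is a uniform sign independent of them.

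Every learner therefore has expected loss at least $1/2$ at each record. The same symmetry gives
$$\inf_hR_t(h)\ge\tfrac12\,\mathbb P(t\text{ is a record}\mid\mathcal F_{t-1}).$$
The expected number of records up to time $m$ is at least $m(\tau(m)-\varepsilon)$. Comparing with $h_\omega$ and letting $\varepsilon\to0$ proves both lower bounds. They show that (e) implies (a).

**Polynomial rates.** Under the polynomial assumption on $\mathrm{LIS}$, the case $d=0$ of Lemma C.2 gives $\mathbb E Z_G\le Cb|G|n^{1-c}$ for every stream. Lemmas C.2–C.4 then use only Lemma C.1 and the passage from $T$ to $Y'$, both of which preserve polynomial negligibility. Taking $q=\lceil m^\eta\rceil$ in (2), with $\eta>0$ small enough, gives the polynomial form of (b). Propositions 2.2 and 3.1 give those of (c) and (d). ∎

### C.4 Proofs for Section 5

**Proposition 5.1.** By conditioning on the seed, it suffices to consider $x_j=f(B_j)$ for a deterministic $f$.

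*Part 1.* The $K!$ strict orderings of $x_1,\dots,x_K$ are disjoint and equally likely.

*Part 2.* Let $a$ be a median of $x_1$. In an increasing run of length $2k+1$, either the first $k$ values are all below $a$, or the last $k$ are all above $a$. In each case, an average of $k$ indicators with mean at most $1/2$ equals one. This average has variance at most $\big(1/4+2\sum_{i\le k}\alpha(i)\big)/k$. Apply Chebyshev's inequality to both cases.

*Part 3.* Retain the $r$ blocks $B_1,B_{g+1},\dots,B_{(r-1)g+1}$. Replacing their noise components by independent copies changes probabilities by at most $r\beta(g)$ (Yu, 1994). Relabel the resulting statistics $x_1,\dots,x_r$.

Let $Y_j$ be the state of $V$ at the start of $B_{jg+1}$. Then $(Y_j)$ is a stationary reversible chain. Given $Y_0,\dots,Y_{j-1}$ and $x_1,\dots,x_{j-1}$, the law of $x_j$ is a fixed function of $Y_{j-1}$. Let $\phi(Y_{j-1})$ be its $1/16$-quantile.

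The event $x_j<\phi(Y_{j-1})$ has conditional probability at most $1/16$. It therefore occurs more than $r/8$ times with probability at most $e^{-cr}$.

Whenever $j<r$ and $x_j\ge\phi(Y_j)$, the run is broken at the next step with conditional probability at least $1/16$. The probability of a full run with at least $r/8$ such indices is thus at most $(15/16)^{r/8}$.

On any other full run, $\phi(Y_{j-1})\le x_j<\phi(Y_j)$ for at least $3r/4-1$ indices. With $\sigma_j=\operatorname{sign}(\phi(Y_j)-\phi(Y_{j-1}))$, this gives $\sum_j\sigma_j\ge r/2-2$.

Put $D(y)=\mathbb E[\sigma_1\mid Y_0=y]$. As in Lyons and Zheng (1988), write
$$2\sum_{j=1}^r\sigma_j=\sum_{j=1}^r\big(\sigma_j-D(Y_{j-1})\big)+\sum_{j=1}^r\big(\sigma_j+D(Y_j)\big)+D(Y_0)-D(Y_r).$$
The first sum is a forward martingale with bounded increments. By reversibility, the second is a backward martingale with bounded increments. Azuma's inequality bounds the probability that $\sum_j\sigma_j\ge r/2-2$ by $Ce^{-cr}$. ∎

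**Proposition 5.2.** *Part 1.* Any $r$ specified blocks have joint density at most $\sigma^{-Lr}$ with respect to an i.i.d. law. Their statistics are strictly decreasing with probability at most $\sigma^{-Lr}/r!$. A zoom of length $r$ thus exists with probability at most
$$\binom nr\frac{\sigma^{-Lr}}{r!}\le\Big(\frac{e^2n\,\sigma^{-L}}{r^2}\Big)^r.$$
For fixed $L$, the expected length of the longest zoom is $O(\sqrt n)$.

*Part 2.* Since $\psi$ is semialgebraic, there are finitely many polynomials $\sum_ip_i(w)y^i$ such that, for each $w$, one of them is nonzero as a polynomial in $y$ and vanishes at $y=\psi(w)$. If $\psi(w)>0$, its two largest terms at this root have comparable magnitudes. Hence $\psi(w)$ is within a constant factor of $|p_i(w)/p_j(w)|^{1/(j-i)}$ for some $i<j$ with $p_i(w)p_j(w)\ne0$.

For a Gaussian vector $B$ and a polynomial $p$ of degree at most $D$ with $\|p(B)\|_2>0$, Carbery and Wright (2001) give
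$$\mathbb P\big(|p(B)|\le\varepsilon\|p(B)\|_2\big)\le CD\varepsilon^{1/D}.$$
Combine this with Chebyshev's inequality, stationarity and a union bound. With probability $1-O(1/n)$, every $|p_i(B_t)|$ with $t\le n$ that is not almost surely zero is within a factor $n^{O(1)}$ of $\|p_i(B_1)\|_2$.

On this event, the logarithms of all positive values $\psi(B_t)$ lie in $O(1)$ intervals of length $O(\log n)$. Every zoom then has length $O(\log n)$, with constants depending only on $\psi$. ∎
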